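# Optimal Power Flow over Tree Networks with Arbitrarily Small Over-Satisfaction of Load

Claude

*Autonomous unpublished manuscript*

Abstract— **On a tree with resistive and inductive lines, the optimal power flow (OPF) problem has zero duality gap if loads may be over-satisfied without limit. We show that an arbitrarily small allowance suffices once the Lagrangian dual is replaced by a stronger procedure. We assume angle differences of at most 90° across lines and a cost such as $\|V\|^2$, the loss, or a linear generation cost with nonnegative prices. Given a cost target and $\eta>0$, the procedure either shows that the target cannot be met without over-satisfaction, or meets it with total over-satisfaction at most $\eta$ and no other violation. It uses exact solutions of $O(n)$ second-order cone programs, where $n$ is the number of buses, and a number of real arithmetic operations polynomial in $n$, $1/\eta$ and the magnitude of the data. A version with tolerance $\epsilon$ in the cost and generation limits needs no convex solver and runs in polylogarithmic parallel time. The task is NP-hard when the tolerances are given in binary.**

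## I. Motivation

The OPF problem asks for the cheapest operating point of a power network within given limits on voltages and injections [1]. It is non-convex, and much work has gone into its conic and semi-definite relaxations [2]–[4]. Bose, Gayme, Low and Chandy proved that the duality gap vanishes on a tree when the lower limits on the injections are removed [5, Theorem 3.4]. Their solution respects every voltage limit and generation capacity. However, nothing controls how much surplus power it delivers to the loads.

One line of subsequent work looks for other conditions under which a convex relaxation is exact. Some lower limits can be kept if the constraints on each line obey a half-plane condition [6]–[8]. Other results restrict the angle differences [9], require that upper voltage limits do not bind [10], or shrink the feasible set [11], [12]. Dai [13] combines conditions across dispatchable and passive subtrees, and [14] surveys the earlier results. Such conditions cannot be expected to cover all trees, because feasibility is NP-hard even on a star [15].

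A second line of work covers all trees by discretization. Bienstock and Muñoz [16] and Dvijotham et al. [17] compute approximately feasible solutions in time polynomial in the inverse of the tolerance. Their errors can have either sign, so the solution may call for power that no generator can supply. A small surplus can be dissipated, but a small deficit need not be repairable. Section III-D gives a network in which an exponentially small deficit changes the dispatch by a constant.

Here we obtain both advantages together. As in [5], over-satisfaction is the only violation. As in [16], [17], the violation is as small as we like and the limits are arbitrary. Our main result, Theorem 3.6, assumes resistive and inductive lines, angle differences of at most 90°, and a sign condition on the cost. It needs no constraint qualification and no further condition on loading or on $r/x$ ratios. The cost is compared with the optimum of the problem without over-satisfaction. We do not claim that the Lagrangian gap of that problem is zero, which is false.

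Theorem 3.8 removes the convex solver at the price of a tolerance $\epsilon$ that enters only through $\log(1/\epsilon)$. Its polylogarithmic parallel time is, to our knowledge, new even with unlimited over-satisfaction. Interior-point bounds involve $O(\sqrt n\log(1/\epsilon))$ consecutive iterations [18], and the factor $\sqrt n$ remains in the iteration count of the nearly linear-time method for small treewidth [19]. Our polynomials have large degree, so both results are theoretical.

The proof borrows several ideas. The rounding of a relaxed solution comes from [7], [14]. Rescaling at a well-centered point is the principle of the method of centers [20]. List trimming goes back to [21], and dynamic programming over the branch-width of a matrix appears in [22]. The new step is to trim in orthonormal coordinates of the rescaled constraints, which makes the accuracy independent of their conditioning.

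Section II states the problem. Section III-A develops the general tool, and Sections III-B and III-C prove the two theorems. Section III-D discusses the tolerances, and Section III-E adds line limits and storage.

## II. Problem formulation

Consider $n\ge2$ buses, and write $k\sim l$ if a line joins $k$ and $l$. The line has admittance $y_{kl}=g_{kl}-\mathbf i b_{kl}$. Bus $k$ has an arbitrary admittance to ground $y_{kk}$.

*Assumption 1:* The network is a connected tree, and $g_{kl},b_{kl}>0$ on every line.

*Assumption 2:* The cost is $V^*CV$ with $C$ Hermitian. For $k\ne l$, $\operatorname{Re}C_{kl}\le0$ if $k\sim l$, and $C_{kl}=0$ otherwise.

Assumption 2 covers the cost $\|V\|^2$ of [5] and every nonnegative combination of injections. We use the following notation.

- $W$ is an array with a real entry $W_{kk}$ for each bus and complex entries $W_{kl}=\overline{W_{lk}}$ for each line. It has $3n-2$ real coordinates. The array of a voltage vector $V$ is $W_{kl}=V_k\overline{V_l}$.
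- $W[kl]$ is the $2\times2$ Hermitian submatrix on the line $k\sim l$.
- The cost is $c(W)=\sum_{k,l}C_{lk}W_{kl}$, and the injections are
$$P_k+\mathbf iQ_k=\overline{y_{kk}}\,W_{kk}+\sum_{l\sim k}(g_{kl}+\mathbf ib_{kl})(W_{kk}-W_{kl}).\tag{1}$$

**Primal Problem (P):**
$$\begin{aligned}\underset{V}{\text{minimize}}\quad&V^*CV\\ \text{subject to}\quad&P_k\le\overline P_k,\quad Q_k\le\overline Q_k,&&(2)\\ &P_k\ge\underline P_k,\quad Q_k\ge\underline Q_k,&&(3)\\ &\underline W_k\le|V_k|^2\le\overline W_k,&&(4)\\ &\operatorname{Re}(V_k\overline{V_l})\ge0\quad\text{for }k\sim l.&&(5)\end{aligned}$$

The limits in (3) may be $-\infty$. The others are finite, and $0<\underline W_k\le\overline W_k$. Constraint (5) is the 90° limit. Let $p_*$ be the optimal value, with $p_*=+\infty$ if P is infeasible.

Call $V$ *admissible* if it satisfies (2), (4) and (5). Its total over-satisfaction is
$$X(V)=\sum_k\big[(\underline P_k-P_k)_++(\underline Q_k-Q_k)_+\big],$$
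where $a_+=\max(a,0)$.

Let $B\ge2$ bound the moduli of the admittances, the entries of $C$, the finite limits, and the numbers $1/\underline W_k$. We count real arithmetic operations, comparisons and square roots. Parallel time refers to a shared-memory machine with these operations.

## III. Closing the gap with bounded over-satisfaction

For a cost target $\tau$ we take four steps.

1) Form the convex set $K_\tau$ of relaxed solutions that satisfy (2) and (4) and cost at most $\tau$.
2) Find a point of $K_\tau$ at which every constraint has nearly its largest possible slack, up to a factor $O(n)$.
3) Without leaving $K_\tau$, approximately minimize a non-convex function that vanishes exactly at the feasible points of P.
4) Round the result to a voltage vector without increasing the cost or any injection.

### A. Minimization over a general system of small width

Let $\mathcal R$ be a subspace of an orthogonal sum $H_1\oplus\dots\oplus H_m$ of real Euclidean spaces of dimension at most 4, with $m\ge2$. For $S\subseteq\{1,\dots,m\}$, let $z_S$ be the restriction of $z$ to $S$, and put
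$$\mathcal R_S=\{z_S:z\in\mathcal R\},\qquad \mathcal I_S=\{z_S:z\in\mathcal R,\ z_j=0\text{ for }j\notin S\}.$$
Let $\mathcal U_S$ be the orthogonal complement of $\mathcal I_S$ in $\mathcal R_S$. The *width* of $S$ is $\dim\mathcal U_S$.

A *hierarchy* is a rooted binary tree of height $O(\log m)$ with leaves $1,\dots,m$. We identify each node with its set of leaves. The width of the hierarchy is the largest width of a node.

We need two facts about width.

**(W1)** Width does not increase if $\mathcal R$ is replaced by $\mathcal R'=\mathcal R\cap\bigoplus_jH_j'$ for subspaces $H_j'\subseteq H_j$. Indeed, $\mathcal R'_S\cap\mathcal I_S=\mathcal I'_S$, so $\mathcal R'_S/\mathcal I'_S$ embeds in $\mathcal R_S/\mathcal I_S$. Width is also unchanged by an injective linear map on each summand.

**(W2)** If $\mathcal R$ is the range of a matrix $A$, and $A_S$ consists of the rows belonging to $S$, then the width of $S$ is
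$$\operatorname{rank}A_S+\operatorname{rank}A_{S^c}-\operatorname{rank}A.$$
Adding or deleting one row or column therefore changes it by at most 2. It is zero if no column has nonzero entries in both $A_S$ and $A_{S^c}$.

Below, subspaces are given by matrices with $O(m)$ rows and columns, and each $f_j$ or $h_j$ can be evaluated in $O(1)$ operations.

*Lemma 3.1:* Suppose $\mathcal R$ comes with a hierarchy of width $w$. Let $f(z)=\sum_jf_j(z_j)$, where each $f_j$ is $\Lambda$-Lipschitz. For $r,\alpha>0$, put $M=m+r\Lambda/\alpha$. In $M^{O(w+1)}$ operations one can find $z\in\mathcal R$ with
$$f(z)\le\min\{f(z'):z'\in\mathcal R,\ \|z'\|\le r\}+\alpha .$$
For fixed $w$, the parallel time is $O(\log m\log M)$.

*Proof:* Let $u_S$ be the orthogonal projection onto $\mathcal U_S$, let $f_S=\sum_{j\in S}f_j$, and put
$$\delta=\min\{r/(2m),\ \alpha/(4m^3\Lambda)\}.$$
We build a finite list in $\mathcal R_S$ for every node $S$. At a leaf, take a $\delta$-net of the ball of radius $r$ in $\mathcal R_S$.

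At a node with children $S_1,S_2$, concatenate each vector of the first list with each vector of the second, and project orthogonally onto $\mathcal R_S$. Cover the ball of radius $2r$ in $\mathcal U_S$ by grid cells of diameter at most $\delta$. Among the candidates whose image under $u_S$ lies in a given cell, keep one with the least $f_S$.

Let $z^\circ$ attain the minimum in the statement. Let $N_S<2m$ be the number of nodes in the subtree at $S$. We claim that the list at $S$ contains a vector $z$ with
$$\|u_S(z-z^\circ_S)\|\le N_S\delta,\qquad f_S(z)\le f_S(z^\circ_S)+2m^2\Lambda\delta N_S .\tag{6}$$
This is clear at a leaf. At an internal node, let $z'$ be the concatenation of vectors satisfying (6) at the two children. Since $\mathcal I_{S_1}\oplus\mathcal I_{S_2}\subseteq\mathcal I_S$, we have
$$z'=z^\circ_S+a+e,\qquad a\in\mathcal I_S,\quad\|e\|\le(N_S-1)\delta .$$
The vector $z^\circ_S+a$ lies in $\mathcal R_S$. The projection $z''$ of $z'$ therefore satisfies
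$$\|z''-z'\|\le\|e\|,\qquad u_S(z''-z^\circ_S)=u_S(e).$$
As $f_S$ is $m\Lambda$-Lipschitz, $f_S(z'')\le f_S(z')+2m^2\Lambda\delta$. Also $\|u_S(z'')\|\le2r$, so $z''$ belongs to a cell. The vector kept for that cell has no larger value, and its image is within $\delta$ of $u_S(z'')$. This proves (6). At the root, (6) gives an error of at most $\alpha$.

Every list has $M^{O(w+1)}$ members. For fixed $w$, each level takes parallel time $O(\log M)$ once the projectors are known, and these can all be computed at the start. If $AA^T$ has characteristic polynomial $t^iq(t)$ with $q(0)\ne0$, then $I-q(AA^T)/q(0)$ projects onto the range of $A$. This formula also yields kernels and preimages. Characteristic polynomials and matrix powers take parallel time $O(\log^2m)$ on polynomially many processors [23]. ■

A *system* is a family of affine maps $F_1,\dots,F_m$, called blocks, from $\mathbb R^N$ with $N\le m$ to Hermitian matrices of order 1 or 2. Its feasible set
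$$K=\{x:F_j(x)\succeq0\text{ for all }j\}$$
is assumed compact. Matrices carry the Frobenius norm, and widths refer to the range of the linear part of $(F_1,\dots,F_m)$.

For $\rho\ge1$, call $x\in K$ *$\rho$-central* if
$$F_j(y)\preceq\rho F_j(x)\qquad\text{for all }y\in K\text{ and all }j.$$
The matrices $F_j(x)$ may be singular. Let the columns of $T_j$ be orthogonal eigenvectors spanning the range of $F_j(x)$, scaled so that $T_j^*F_j(x)T_j=I$. The *normalized blocks* are $Z_j(y)=T_j^*F_j(y)T_j$.

*Theorem 3.2:* Suppose a system comes with a hierarchy of width $w$ and a $\rho$-central point $x$. Let $h=\sum_jh_j(Z_j)$, where each $h_j$ is $\Lambda$-Lipschitz but not necessarily convex. For $\alpha>0$ one can find $y\in K$ with $h(y)\le\min_Kh+\alpha$. The bounds of Lemma 3.1 apply with $M=m+\rho+\Lambda/\alpha$.

*Proof:* Consider the affine space of points $y$ for which the range of every $F_j(y)$ lies in that of $F_j(x)$. It contains $K$ by centrality. On this space
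$$F_j(y)=F_j(x)T_j\,Z_j(y)\,T_j^*F_j(x),\tag{7}$$
and $z=(Z_j(y)-I)_j$ ranges over a subspace $\mathcal R$ of width at most $w$, by (W1). The point $y$ lies in $K$ exactly when all $I+z_j\succeq0$. In that case we call $z$ feasible, and centrality gives $\|z\|\le r:=2m\rho$.

Put $\nu(z)=\sum_j(-\lambda_{\min}(I+z_j))_+$, omitting blocks with $F_j(x)=0$. For every $z\in\mathcal R$, the vector $\hat z=z/(1+\nu(z))$ is feasible. Hence
$$\|z-\hat z\|=\nu(z)\|\hat z\|\le r\nu(z).$$
Regard $h$ as a function of $z$, and let $f=h+m\Lambda r\nu$. Then $h(\hat z)\le f(z)$ on $\mathcal R$, and $f=h$ at feasible vectors. Apply Lemma 3.1 to $f$, whose summands are $\Lambda(1+mr)$-Lipschitz, and return a point $y$ corresponding to $\hat z$. ■

Central points can be found by averaging.

*Lemma 3.3:* For each $j$, choose $y_j\in K$ as follows. If $\det F_j$ vanishes on $K$, let $y_j$ maximize $\operatorname{tr}F_j$. Otherwise let $\det F_j(y_j)\ge\frac12\max_K\det F_j$. Then the mean $x$ of $y_1,\dots,y_m$ is $7m$-central.

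*Proof:* Fix $y\in K$, and write $F=F_j(y_j)$ and $F'=F_j(y)$. In the first case $F+F'$ is singular. The two positive semi-definite matrices are then multiples of one matrix, so $F'\preceq F$. In the second case, convexity of $K$ gives
$$\big(1+\lambda_{\max}(F^{-1}F')\big)\det F\le\det(F+F')\le4\max_K\det F_j\le8\det F,$$
so $F'\preceq7F$. Finally, $F\preceq mF_j(x)$. ■

### B. Case 1: Convex programs are solved exactly

Let $K_\tau$ be the set of arrays defined by the following system of $m=O(n)$ blocks.

**Relaxed System at Level $\tau$:**
$$\begin{aligned}&W[kl]\succeq0\ \text{ for }k\sim l,\qquad c(W)\le\tau,\\ &P_k(W)\le\overline P_k,\quad Q_k(W)\le\overline Q_k,\quad\underline W_k\le W_{kk}\le\overline W_k,\\ &-B\le x_i\le B\ \text{ for every real coordinate }x_i\text{ of }W.\end{aligned}$$

The last constraints, which define *the box*, are redundant here and will be used in Case 2. Define
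$$h(W)=\sum_{\text{lines}}\big[\,|\lambda_{\min}(W[kl])|+(-\operatorname{Re}W_{kl})_+\big]+\sum_k\big[(\underline P_k-P_k)_++(\underline Q_k-Q_k)_+\big].$$
This is a sum of 2-Lipschitz functions of single blocks. It vanishes on the array of every feasible point of P.

Put $\Gamma=32nB^2$. By (1) and a count of the lines, we have the following estimate.

**(L)** If no coordinate changes by more than $d$, then none of $c$, $P_k$, $Q_k$, $h$ changes by more than $16nBd$.

In particular $|c|\le\Gamma/2$ on the box, so it suffices to consider $|\tau|\le\Gamma$. Every block then has norm at most $2\Gamma$ on the box.

*Lemma 3.4:* Under Assumption 1, the relaxed system has a hierarchy of width $O(1)$, computable in parallel time $O(\log n)$.

*Proof:* Bodlaender and Hagerup [24] convert a tree decomposition of fixed width $q$ into a rooted binary one of width at most $3q+2$ and height $O(\log n)$, in parallel time $O(\log n)$. For $q=1$ this gives a binary tree of bags, each with at most six buses. Every line lies in a bag, and the bags containing any one bus form a connected subtree.

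Assign each bus and each line, together with its blocks, to a bag containing it. Assign the cost block to the root. At each bag, join its $O(1)$ blocks and the hierarchies of its children one at a time. The result has height $O(\log n)$.

Let $S$ be a node formed at a bag $\beta$. If $k\notin\beta$, the blocks of bus $k$ and of all its lines lie on the same side of the partition $(S,S^c)$. Delete the cost row, the rows of the buses in $\beta$, and the columns $W_{kk}$ with $k\in\beta$. By (1), no remaining column meets both sides. We deleted $O(1)$ rows and columns, so (W2) proves the claim. ■

The next lemma is the rounding of [7], [14], together with a bound on the surplus it creates.

*Lemma 3.5:* Suppose Assumptions 1 and 2 hold. Let all $W[kl]\succeq0$ and $\underline W_k\le W_{kk}\le\overline W_k$. In parallel time $O(\log n)$ one can compute $V$ satisfying (4) and (5) whose cost and injections are at most those of $W$. If $h(W)\le1$, then
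$$X(V)\le9nB^2\sqrt{h(W)}.$$

*Proof:* On each line, raise $\operatorname{Re}W_{kl}$ to $\sqrt{W_{kk}W_{ll}-(\operatorname{Im}W_{kl})^2}$ and change nothing else. By (1) and Assumption 2, neither the cost nor any injection increases. Every $W[kl]$ now has rank one. Setting $V_1=\sqrt{W_{11}}$ and $V_l=V_kW_{lk}/W_{kk}$ along the tree gives a vector with this array.

Write $h$ for the original value of $h(W)$. Before the change, $\det W[kl]\le2Bh$. The increment on a line is therefore at most
$$\sqrt{\det W[kl]}+2(-\operatorname{Re}W_{kl})_+\le\sqrt{2Bh}+2h .$$
Each unit of increment lowers the injections by $2(g_{kl}+b_{kl})\le4B$ in total. Thus $X(V)\le h+4nB(\sqrt{2Bh}+2h)$, which is at most $9nB^2\sqrt h$ when $h\le1$. ■

We can now prove the main theorem.

*Theorem 3.6:* Suppose Assumptions 1 and 2 hold, and let $\tau\in\mathbb R$ and $0<\eta\le1$. From exact solutions of $O(n)$ second-order cone programs of size $O(n)$, and $(nB/\eta)^{O(1)}$ further operations, one obtains either

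(a) an admissible $V$ with $V^*CV\le\tau$ and $X(V)\le\eta$, or

(b) a correct report that $p_*>\tau$.

*Proof:* If $K_\tau$ is empty, report (b). Otherwise maximize the determinant and the trace of each block over $K_\tau$. These are second-order cone programs, since maximizing $\det W[kl]$ amounts to maximizing $t$ subject to $t^2+|W_{kl}|^2\le W_{kk}W_{ll}$. Lemma 3.3 gives a $7m$-central point.

By (7), the summands of $h$ are $O(\Gamma)$-Lipschitz in the normalized blocks. Put $\alpha=(\eta/\Gamma)^2$. Lemma 3.4 and Theorem 3.2 give $W\in K_\tau$ with
$$h(W)\le\min_{K_\tau}h+\alpha .$$
If $p_*\le\tau$, this minimum is zero. So when $h(W)>\alpha$ we may report (b). When $h(W)\le\alpha$, Lemma 3.5 gives (a). ■

*Remark 1: Unlimited over-satisfaction.* If all limits in (3) are $-\infty$, then $X\equiv0$ and Lemma 3.5 turns every point of $K_\tau$ into a feasible point of P. Outcome (a) then occurs exactly when $K_\tau\ne\emptyset$. Thus $p_*$ equals the value of the convex relaxation, and (5) has no effect on it. This is the conclusion of [5, Theorem 3.4].

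### C. Case 2: No convex solver is used

Theorem 3.2 can also be used to produce the central point that it needs.

*Lemma 3.7:* Suppose a system comes with a hierarchy of width $O(1)$ and includes the blocks $B\pm x_i$ for all $i$. Suppose it has other blocks, all of norm at most $G$ on the box. Let $0<\delta\le G$, and form the *shifted system* by adding $\delta I$ to each of these other blocks. One can either find that $K=\emptyset$ or compute a $7(m+1)$-central point of the shifted system. This takes parallel time $O(\log m\log(mG/\delta))$ on $m^{O(1)}$ processors.

*Proof:* Introduce a variable $s$. Define $K(t)$ by the box, the constraints $F_j(x)+sI\succeq0$ for the other blocks, and $t-s\ge0$. Attach the last block at the top of the hierarchy. By (W2) the width remains $O(1)$. Put $m'=m+1$, $\rho=7m'$ and $\theta=1/(2m')$.

For $t=4G$, the point $(x,s)=(0,2G)$ is 5-central. Indeed, $-G\le s\le4G$ on $K(4G)$. Every block other than the box is thus at most $5GI$ on $K(4G)$ and at least $GI$ at this point.

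Now let $p$ be $\rho$-central in $K(t)$, with $t>\delta$ and all blocks positive definite at $p$. The normalized last block has maximum at least 1. Theorem 3.2 with $\alpha=\theta$ therefore gives $q\in K(t)$ with
$$t-s(q)\ge(1-\theta)\max_{K(t)}(t-s).$$
If $K\ne\emptyset$, this maximum is at least $t$, so $s(q)\le\theta t$. If that inequality fails, report $K=\emptyset$. Otherwise put
$$t'=\max(\delta,2\theta t),\qquad p'=\theta p+(1-\theta)q .$$
Then $t'-s(p')\ge\theta(t-s(p))$. Every other block at $p'$ is also at least $\theta$ times its value at $p$. Since $K(t')\subseteq K(t)$, the point $p'$ is $(\rho/\theta)$-central in $K(t')$.

Next we restore the constant $\rho$. Normalize at $p'$. For each block in parallel, use Theorem 3.2 with $\alpha=1/2$ to maximize the product of its eigenvalues, each clipped to $[0,\rho/\theta]$. This function is $2\rho/\theta$-Lipschitz. On $K(t')$ it equals the normalized determinant, whose maximum is at least 1. We thus attain at least half of each maximum, and Lemma 3.3 gives a $\rho$-central point of $K(t')$ with positive definite blocks.

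Each round takes parallel time $O(\log^2m)$ and divides $t$ by $m'$ until $t=\delta$. Let $(x,s)$ be the final point. If $y$ is feasible for the shifted system, then $(y,\delta)\in K(\delta)$. Hence
$$F_j(y)+\delta I\preceq\rho(F_j(x)+sI)\preceq\rho(F_j(x)+\delta I).$$
The box blocks satisfy the same inequality without shifts, so $x$ is the required point. ■

*Theorem 3.8:* Suppose Assumptions 1 and 2 hold. Let $0<\epsilon,\eta\le1$ and $L=\log(nB/(\epsilon\eta))$. In parallel time $O(L^2\log n)$ on $(nB/\eta)^{O(1)}$ processors, one can either correctly report that P is infeasible, or compute $V$ satisfying (4), (5) and
$$V^*CV\le p_*+\epsilon,\qquad P_k\le\overline P_k+\epsilon,\qquad Q_k\le\overline Q_k+\epsilon,\qquad X(V)\le\eta .$$
Suppose we are also given $\sigma\in(0,1]$ such that some vector satisfying (4) satisfies (2) with margin $\sigma$. Then $V$ can be made admissible, with $L$ increased by $\log(1/\sigma)$.

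*Proof:* Put $\alpha=(\eta/\Gamma)^2$ and $\delta=\min(\alpha,\epsilon)/(4\Gamma B)$. We first describe a test for a level $\tau\in[-\Gamma,\Gamma]$.

Apply Lemma 3.7 to the relaxed system with $G=2\Gamma$, and reject if it finds $K_\tau=\emptyset$. Otherwise use Theorem 3.2 to minimize $h$ within $\alpha$ over the shifted system, whose feasible set contains $K_\tau$. Accept if the resulting array has $h(W)\le2\alpha$. The test takes parallel time $O(L\log n)$, and
$$\text{it accepts whenever }K_\tau\text{ contains a point with }h\le\alpha.\tag{8}$$
In particular, rejection implies $p_*>\tau$.

On acceptance, move each $W_{kk}$ to the nearest point $v_k$ of $[\underline W_k,\overline W_k]$. Since $v_k\ge1/B$,
$$|W_{kl}|^2\le(v_k+2\delta)(v_l+2\delta)\le(1+2B\delta)^2v_kv_l .$$
Dividing the off-diagonal entries by $1+2B\delta$ therefore makes every $W[kl]\succeq0$. No coordinate has moved by more than $2B^2\delta$. By (L), we now have $h\le3\alpha$, and the cost level and the limits (2) are exceeded by at most $\delta+\Gamma B\delta\le\epsilon/2$. Lemma 3.5 gives a vector $V$ with these bounds and $X(V)\le\eta$.

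If the test rejects $\tau=\Gamma$, then P is infeasible. Otherwise bisect $[-\Gamma,\Gamma]$, keeping an accepted upper end and a lower end that is rejected or equal to $-\Gamma$. After $O(L)$ tests the ends differ by at most $\epsilon/2$. The vector from the upper end proves the first statement.

For the second, put $\theta=\min(\alpha,\epsilon/2)/\Gamma$. Lower the limits (2) by $\theta\sigma$, and run the procedure with $\theta\sigma$ in place of $\epsilon$. Any vector it returns is admissible for the original limits. If P is feasible, mix its optimal array with the array of the vector in the hypothesis, giving the latter weight $\theta$. The mixture satisfies the lowered limits. By (L) it has $h\le\alpha$ and cost at most $p_*+\epsilon/2$. By (8), every tested level of at least $p_*+\epsilon/2$ is accepted. The output thus costs at most $p_*+\epsilon/2+\theta\sigma\le p_*+\epsilon$. ■

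*Remark 2: The problem of [5].* Without the limits (3), the minimization of $h$ can be skipped and the central point rounded directly. The parameter $\eta$ disappears, and $n^{O(1)}$ processors suffice.

### D. The roles of the two tolerances

In this subsection all voltage magnitudes equal 1 and there are no admittances to ground. If $g_{kl}=b_{kl}=\omega$ and $V_k\overline{V_l}=e^{\mathbf i\phi}$, the real and reactive powers entering the line at $k$ are
$$\omega(1-\cos\phi+\sin\phi),\qquad\omega(1-\cos\phi-\sin\phi).\tag{9}$$
At $l$ the two expressions are interchanged. Let $\phi_0=\arccos(4/5)$.

We first show that $\eta$ cannot be handled as cheaply as $\epsilon$. The reduction adapts the star construction of [15].

*Proposition 3.9:* The task in the first statement of Theorem 3.8 is NP-hard when $\epsilon$ and $\eta$ are given in binary. This holds even for $B=2$ with lower limits at only one bus.

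*Proof:* Take an instance of PARTITION with positive integers $a_1,\dots,a_p$ of sum $A$. Form a star with $\omega_j=a_j/A$. Give leaf $j$ the upper limits $\overline P_j=\overline Q_j=4\omega_j/5$, and fix both injections of the center at $1/5$. A partition gives a feasible point with angles $\pm\phi_0$.

Conversely, suppose a vector is returned for $\epsilon=\eta=\delta:=1/(20pA)$. Write $c_j=\cos\phi_j$ and $s_j=\sin\phi_j$. The leaf limits give
$$1-c_j+|s_j|\le4/5+\delta/\omega_j .$$
The function $\sin-\cos$ has derivative at least 1 on $[0,\pi/2]$. Hence $|\phi_j|\le\phi_0+\delta/\omega_j$, and so $\omega_j(4/5-c_j)\le\delta$. The limits at the center give
$$\Big|\sum_j\omega_j(4/5-c_j)\Big|\le\delta,\qquad\Big|\sum_j\omega_js_j\Big|\le\delta .$$
It follows that $\sum_j\omega_j|c_j-4/5|\le(2p+1)\delta$. Also $\big||s_j|-3/5\big|\le3|c_j-4/5|$. Taking the signs of the $s_j$, we obtain
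$$\tfrac35\Big|\sum_j\pm a_j\Big|\le(6p+4)A\delta\le\tfrac12 .$$
The signed sum is an integer, so it is zero. ■

*Remark 3: The Lagrangian dual does not suffice.* Take the star with one leaf. The array with off-diagonal entry $4/5$ is positive semi-definite and meets all limits, so the dual has a finite value. Yet by (9) every admissible $V$ has $\min(P,Q)\le0$ at the center, and hence $X(V)\ge1/5$.

*Remark 4: Small deficits matter.* Take a path with $\omega=1$ on each line, cost $P_1$, and reactive limits too large to bind. Let $\overline P_1=4/5$, $\overline P_n=-2/5$, and $\overline P_k=2/5$ otherwise. By (9),
$$\sum_{k=1}^n7^kP_k=\sum_{k=1}^{n-1}7^k(8-8\cos\phi_k-6\sin\phi_k).$$
This sum is minimized only when all $\phi_k=\phi_0$, and there every real limit is tight. That point is therefore the only feasible one, and $p_*=4/5$.

Now set $\phi_1=0$, and choose each next angle in $[0,\phi_0]$ so that $P_{k+1}=2/5$. This recursion fixes $\phi_0$, and its derivative satisfies
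$$0<\frac{\cos\phi_k-\sin\phi_k}{\cos\phi_{k+1}+\sin\phi_{k+1}}\le\frac1{\cos\phi_2+\sin\phi_2}<1 .$$
The resulting vector violates only the limit at bus $n$, and only by $2^{-\Omega(n)}$, but it has cost 0. A guarantee with inverse-polynomial tolerance in all constraints does not exclude it. Theorem 3.8 excludes it, with $\epsilon=2^{-O(n)}$, in polynomially many operations.

### E. Extension: with line limits and storage

An upper limit on the loss of a line, or on the real power entering it at either end, is linear in $W[kl]$ with a negative coefficient on $\operatorname{Re}W_{kl}$. It can be added to the relaxed system as another block of that line. Lemma 3.4 is unaffected, and the rounding preserves the limit.

Now consider $T$ periods, with the costs and surpluses summed over time. Let bus $k$ store energy $E_k(t)$, subject to an initial value and to capacity and ramp limits, all bounded by $B$. The real power limits apply to $P_k(t)+E_k(t+1)-E_k(t)$. Each bus and line has $O(T)$ variables and blocks, so the proof of Lemma 3.4, with the blocks of each bag joined in a balanced tree, gives width $O(T)$. We round each period separately and leave the storage schedule unchanged. Theorem 3.6 then holds with $O(nT)$ cone programs of size $O(nT)$ and $(nTB/\eta)^{O(T)}$ further operations, which is polynomial for a fixed horizon.

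## IV. Conclusion

The zero duality gap theorem for trees makes OPF tractable by allowing an unlimited surplus at the loads. Under Assumptions 1 and 2 and the 90° angle limit, we showed that any positive allowance $\eta$ is enough to match the cost of the problem without over-satisfaction. Given exact cone program solutions, no other constraint is violated. Without them, the remaining errors enter the running time only logarithmically. The dependence on $1/\eta$ is polynomial, and the task becomes NP-hard when the tolerances are given in binary.

It remains open whether the angle limit can be removed, whether the degree of the polynomial can be made practical, and whether long storage horizons can be handled in polynomial time.

## References

[1] J. Carpentier, "Contribution à l'étude du dispatching économique," *Bull. Soc. Française des Électriciens*, vol. 3, 1962.

[2] R. A. Jabr, "Radial distribution load flow using conic programming," *IEEE Trans. Power Systems*, vol. 21, no. 3, 2006.

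[3] X. Bai, H. Wei, K. Fujisawa, and Y. Wang, "Semidefinite programming for optimal power flow problems," *Int. J. Electrical Power & Energy Systems*, vol. 30, 2008.

[4] J. Lavaei and S. H. Low, "Zero duality gap in optimal power flow problem," *IEEE Trans. Power Systems*, vol. 27, no. 1, 2012.

[5] S. Bose, D. F. Gayme, S. Low, and K. M. Chandy, "Optimal power flow over tree networks," in *Proc. Allerton Conf.*, 2011.

[6] B. Zhang and D. Tse, "Geometry of injection regions of power networks," *IEEE Trans. Power Systems*, vol. 28, no. 2, 2013.

[7] S. Sojoudi and J. Lavaei, "Exactness of semidefinite relaxations for nonlinear optimization problems with underlying graph structure," *SIAM J. Optimization*, vol. 24, no. 4, 2014.

[8] S. Bose, D. F. Gayme, K. M. Chandy, and S. H. Low, "Quadratically constrained quadratic programs on acyclic graphs with application to power flow," *IEEE Trans. Control of Network Systems*, vol. 2, no. 3, 2015.

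[9] J. Lavaei, D. Tse, and B. Zhang, "Geometry of power flows and optimization in distribution networks," *IEEE Trans. Power Systems*, vol. 29, no. 2, 2014.

[10] L. Gan, N. Li, U. Topcu, and S. H. Low, "Exact convex relaxation of optimal power flow in radial networks," *IEEE Trans. Automatic Control*, vol. 60, no. 1, 2015.

[11] M. Nick, R. Cherkaoui, J.-Y. Le Boudec, and M. Paolone, "An exact convex formulation of optimal power flow in radial distribution networks including transverse components," arXiv:1605.01964, 2016.

[12] W. Liu and M. Paolone, "Explicit convex inner approximation of TSO-DSO flexibility regions via exact second-order cone relaxation in radial networks," arXiv:2610.27897, 2026.

[13] X. Dai, "DistFlow and its conic relaxation: Regularity, monotonicity, and hybrid exactness via graph decomposition," arXiv:2610.41220, 2026.

[14] S. H. Low, "Convex relaxation of optimal power flow, Part II: Exactness," *IEEE Trans. Control of Network Systems*, vol. 1, no. 2, 2014.

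[15] K. Lehmann, A. Grastien, and P. Van Hentenryck, "AC-feasibility on tree networks is NP-hard," *IEEE Trans. Power Systems*, vol. 31, no. 1, 2016.

[16] D. Bienstock and G. Muñoz, "LP formulations for polynomial optimization problems," *SIAM J. Optimization*, vol. 28, no. 2, 2018.

[17] K. Dvijotham, M. Chertkov, P. Van Hentenryck, M. Vuffray, and S. Misra, "Graphical models for optimal power flow," *Constraints*, vol. 22, 2017.

[18] Y. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.

[19] S. Dong, Y. T. Lee, and G. Ye, "A nearly-linear time algorithm for linear programs with small treewidth: A multiscale representation of robust central path," in *Proc. STOC*, 2021.

[20] J. Renegar, "A polynomial-time algorithm, based on Newton's method, for linear programming," *Mathematical Programming*, vol. 40, 1988.

[21] O. H. Ibarra and C. E. Kim, "Fast approximation algorithms for the knapsack and sum of subset problems," *J. ACM*, vol. 22, no. 4, 1975.

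[22] W. H. Cunningham and J. Geelen, "On integer programming and the branch-width of the constraint matrix," in *Proc. IPCO*, 2007.

[23] L. Csanky, "Fast parallel matrix inversion algorithms," *SIAM J. Computing*, vol. 5, no. 4, 1976.

[24] H. L. Bodlaender and T. Hagerup, "Parallel algorithms with optimal speedup for bounded treewidth," *SIAM J. Computing*, vol. 27, no. 6, 1998.
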